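# LINE REGULATION BEYOND PERIOD DOUBLING IN BUCK CONVERTERS: HARMONIC BALANCE OF THE AVERAGE OUTPUT

Claude

*Autonomous unpublished manuscript*

***Abstract*— The average output voltage of a buck converter in subharmonic or chaotic operation is studied by exact harmonic balance. The loop transfer function is rational, strictly proper and stable, with positive DC gain and no zeros on the imaginary axis. The switching frequency is high, and the ramp slope is at most of the order needed to prevent period doubling. Trajectories with one ramp crossing per cycle are considered. With a sawtooth ramp and odd relative degree, every such trajectory shifts the average output to the same side of its period-one value. The shift is bounded above and below by multiples of the variance of the duty cycle, uniformly in the period. For a voltage mode loop of relative degree two, both signs occur. The feedforward ramp that gives exact line regulation restores the one-sided law for even relative degree, provided that one Markov parameter is nonzero. For this ramp and an $LC$ filter under proportional control, the sign is also determined under an explicit bound on the switching frequency.**

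## I. INTRODUCTION

Fang and Abed (2012) used harmonic balance to locate the period doubling bifurcation of the buck converter. They then chose the two end points of a feedforward ramp so as to prevent the bifurcation and to regulate the average output against the source voltage. Their regulation formula neglects the ripple and applies only to the period-one mode. This leaves a question. If period doubling is *not* prevented, which way does the average output move, and by how much?

Some related results are available. Lehman and Bass (1996) corrected the averaged model for the DC offset caused by periodic ripple. In class-D amplifiers the effect of this ripple is removed by ripple compensation (Mouton and Putzeys, 2009), which Cox and Mouton (2015, 2018) analyzed by small-signal and perturbation methods. For chaotic operation, Rodríguez Marrero *et al.* (1996) computed the voltage gain of a current mode converter from the invariant density of its sampled current. A law valid for all periods and for loops of any order does not seem to have been given.

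In this work such a law is proved, without any knowledge of the attractor. Let $T$ be the switching period and $\rho$ the relative degree of a stable loop transfer function $G(s)$. Let $p$ be the odd one of $\rho$ and $\rho+1$. Suppose that $G(0)>0$, that $G$ has no imaginary zeros, that $T$ is small, and that the normalized ramp slope is $O(T^\rho)$. For trajectories with one ramp crossing per cycle, the shift of the average duty cycle is then of exact order $T^p$ times the variance of the duty cycle. Its sign is that of $-\mathrm{Im}\,G(j\omega)$ at high frequency. This holds for the sawtooth ramp if $\rho$ is odd, and for the exactly regulating ramp if the coefficient of $s^{-p}$ in $G$ is nonzero. In these cases the average output alone reveals a subharmonic oscillation and determines its size up to constant factors.

The shift is expressed through a pair energy of the switching instants. Equal spacing is known to minimize such energies for Gaussian potentials and their mixtures (Ventevogel and Nijboer, 1979; Cohn and Kumar, 2007; see Blanc and Lewin, 2015). The idea of splitting the potential into a nonnegative part and a band-limited part is taken from that literature. Those results do not apply here, since the potential may oscillate and its Fourier transform may be negative at low frequencies. The missing low-frequency estimate is obtained from the feedback equation.

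The model and the two ramps are described in Section II. The harmonic balance of the average output is developed in Section III, and the shift is determined in Section IV. Section V treats a benchmark circuit, and Section VI concludes.

## II. DYNAMIC MODEL

### A. Switching Equation

The unified model of Fang and Abed (2012) is used, in continuous conduction mode and with leading-edge modulation. The diode voltage is $V_su(t)$, where $u\in\{0,1\}$. The transfer function $G(s)$ from the diode voltage to the error amplifier output $y$ is real, rational and strictly proper, with poles in the open left half plane. The output filter is stable with unit DC gain, so the average output is $V_s$ times the average duty cycle.

Time is measured in switching periods. Let $g(t)$ be the impulse response of $G_T(s)=G(s/T)$. Its $L^1$ norm does not depend on $T$. Apart from a decaying transient, $y$ and the ramp $h$ are

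$$
y/V_s=r+g\star u,\qquad h/V_s=\varphi(t \bmod 1) \tag{1}
$$

where $r=g_rV_r/V_s$, and $g_r$ is the gain from the reference $V_r$. Under feedforward control, the shape $\varphi\in C^2[0,1]$ does not depend on $V_s$.

Suppose that in cycle $n$ the switch is off until $t_n=n+d_n$ and on afterwards, with $0\le d_n\le1$. The duty cycle is $D_n=1-d_n$. Define $\sigma_n$ by

$$
y(t_n)/V_s=\varphi(d_n)+\sigma_n \tag{2}
$$

A trajectory is called *regular* if each cycle has either $\sigma_n=0$ (a ramp crossing) or $d_n=1$ and $\sigma_n>0$ (a skipped pulse). This excludes multiple pulsing and cycles that begin with $y$ strictly below the ramp. Trailing-edge modulation reduces to this case on replacing $u$ by $1-u$ and $G$ by $-G$, and adjusting $r$.

Put

$$
E(t)=\int_t^\infty g,\qquad Y(d)=\sum_{m\ge0}[E(m+d)-E(m+1)],\qquad \Phi=\varphi-Y
$$

The pulse in cycle $n-m$ contributes $E(m-1+d_n)-E(t_n-t_{n-m})$ to $(g\star u)(t_n)$. Hence, for a two-sided pulse train, Eqn. (2) reads

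$$
\Phi(d_n)+\sum_{m\ge1}[E(t_n-t_{n-m})-E(m)]+\sigma_n=r \tag{3}
$$

The period-one equation is $\Phi(d_*)=r$. It is assumed throughout to have a solution $d_*\in[0,1]$, and $D_*=1-d_*$. This mode need not be stable.

By Poisson summation, the period doubling condition of Fang and Abed (2012) is $\varphi'(d)=H(d)$, where

$$
H(d)=2\sum_{m\ \mathrm{odd}}g(m)+Y'(d) \tag{4}
$$

### B. Sawtooth Ramp and Compensated Ramp

The ramp is a *sawtooth* if $\varphi$ is affine. It is called *compensated* if $\Phi$ is affine, and the slope of $\Phi$ is then denoted by $\kappa$.

Exact line regulation to a value $V_o$ means that $\Phi(d)=g_rV_r/V_s$ holds with $1-d=V_o/V_s$ for all $V_s>V_o$. Exactly one feedforward ramp satisfies this equation, namely the compensated ramp

$$
\varphi(d)=Y(d)-\kappa(1-d),\qquad \kappa=-g_rV_r/V_o \tag{5}
$$

Its end points are $\varphi(1)=0$ and $\varphi(0)=G(0)+g_rV_r/V_o$. The sawtooth designed by Fang and Abed is therefore the chord of (5). Up to an affine term, $Y$ is the periodic response of $G_T$ to a sawtooth. Thus (5) is the known ripple compensation, written as a feedforward ramp.

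### C. High Switching Frequency

Expand $G(s)=\sum_{i\ge\rho}a_is^{-i}$ at infinity, with $a_\rho\ne0$. Let $p$ be the odd one of $\rho$ and $\rho+1$, and put

$$
\alpha=(-1)^{(p-1)/2}a_p=-\lim_{\omega\to\infty}\omega^p\,\mathrm{Im}\,G(j\omega) \tag{6}
$$

If $\rho$ is odd, then $\alpha\ne0$. If $\rho$ is even, then $\alpha\neq0$ unless the poles and the zeros of $G$ have equal sums.

Let $\beta_i$ be the $i$th Bernoulli polynomial divided by $i!$, so that $\beta_i'=\beta_{i-1}$. One has $Y'(d)=-\sum_{m\ge0}g(m+d)$. Summing this geometric series in a state-space realization, and using $xe^{xd}/(e^x-1)=\sum_i\beta_i(d)x^i$, gives for small $T$

$$
Y'(d)=-G(0)+\sum_{i\ge\rho}a_iT^i\beta_i(d) \tag{7}
$$

The series may be differentiated termwise. The first term in (4) equals $-Y'(1/2)$ with $T$ replaced by $2T$. Hence $H=O(T^\rho)$, which motivates the second of the following assumptions.

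**(A1)** $G(0)>0$, and $G$ has no zeros on the imaginary axis.

**(A2)** $|\varphi'|\le MT^\rho$ on $[0,1]$, where $M$ is an arbitrary fixed number.

The letter $K$ and the symbol $O(\cdot)$ refer to constants that depend only on $G$ and $M$, unless stated otherwise. Under (A1) and (A2), for small $T$,

$$
\Phi'=G(0)+O(T^\rho)>0 \tag{8}
$$

## III. HARMONIC BALANCE OF THE AVERAGE OUTPUT

In this section, $d_n\in[0,1]$ is *any* $N$-periodic sequence. The numbers $\sigma_n$ are defined by Eqn. (3) and may have either sign. This generality is needed later for nonperiodic trajectories. The average over $n$ is written $\langle\cdot\rangle$, and

$$
\bar d=\langle d_n\rangle,\quad \bar D=1-\bar d,\quad z_n=d_n-\bar d,\quad \mathrm{Var}=\langle z_n^2\rangle,\quad \Delta=\bar D-D_*
$$

The shift of the average output is $V_s\Delta$.

### A. Harmonic Balance of Period-N Mode

The Fourier coefficients of $\sum_n\delta(t-t_n)$ are $\mu(\omega)=\langle e^{-j\omega t_n}\rangle$. Here and in all sums over $\omega$, the frequency runs through multiples of $2\pi/N$. For a function $F$ on $(0,\infty)$, define

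$$
J[F]=\sum_{\omega>0}F(\omega)|\mu(\omega)|^2-\sum_{k\ge1}F(2\pi k)
$$

Let $f$ be even and continuous, and let $f$ and its Fourier transform $\hat f$ decay at least quadratically. Poisson summation gives

$$
\sum_\omega\hat f(\omega)|\mu(\omega)|^2=\sum_{m\in\mathbb Z}\langle f(t_n-t_{n-m})\rangle
$$

Subtracting the same identity for $t_n=n$ yields

$$
J[\hat f]=\sum_{m\ge1}\big[\langle f(t_n-t_{n-m})\rangle-f(m)\big] \tag{9}
$$

The Fourier transform of $E(|t|)$ is

$$
A(\omega)=-2\,\mathrm{Im}\,G_T(j\omega)/\omega
$$

Averaging Eqn. (3) therefore gives the exact balance

$$
\Phi(d_*)-\Phi(\bar d)=J[A]+I+\langle\sigma_n\rangle,\qquad I=\langle\Phi(d_n)\rangle-\Phi(\bar d) \tag{10}
$$

The left side is $\Delta$ times a value of $\Phi'$. For a compensated ramp, $I=0$.

### B. Removal of the High Harmonics

The definition of $J$ contains terms of both signs. They are now rearranged. Let $0<b<2\pi$. Let $F$ be $C^4$ on $[b,\infty)$, with $\omega^{2+i}F^{(i)}(\omega)$ bounded there for $0\le i\le4$. Define

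$$
Q(x)=\sum_{k\ge1}kF''(|x|+2\pi k),\qquad
\tilde F(\omega)=\int_{-2\pi}^{2\pi}(2\pi-|x|)\,Q(\omega+x)\,dx
$$

$$
W_F(t)=\frac{4\sin^2\pi t}{\pi t^2}\int_0^\infty Q(x)\cos xt\,dx,\qquad B_F=F-\tilde F
$$

All four depend linearly on $F$.

**Lemma 1** *The function $\tilde F$ is the Fourier transform of $W_F$, and*

$$
J[F]=\sum_{0<\omega<2\pi}B_F(\omega)|\mu(\omega)|^2+\sum_{m\ge1}\langle W_F(t_n-t_{n-m})\rangle \tag{11}
$$

*If $F^{(4)}\ge0$ on $[b,\infty)$, then $W_F\ge0$ everywhere and $B_F\ge0$ on $[b,2\pi)$.*

*Proof.* The function $Q$ is even, continuous, and decays quadratically. The first claim follows from the convolution theorem. Next,

$$
\tilde F''(\omega)=Q(\omega+2\pi)-2Q(\omega)+Q(\omega-2\pi)
$$

For $\omega\ge2\pi$ this telescopes to $F''(\omega)$. Both $F$ and $\tilde F$ vanish at infinity, so they agree on $[2\pi,\infty)$. Since $W_F$ vanishes at the nonzero integers, Eqn. (9) applied to $W_F$ gives (11).

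Now let $F^{(4)}\ge0$ on $[b,\infty)$. Then $Q''\ge0$ on $(0,\infty)$, and two integrations by parts give

$$
\int_0^\infty Q\cos xt\,dx=t^{-2}\int_0^\infty Q''(x)(1-\cos xt)\,dx\ge0
$$

For $0\le x\le2\pi-b$, the formula for $\tilde F''$ gives

$$
B_F''(2\pi-x)=\sum_{k\ge1}k\,[F''(2\pi k-x)-F''(2\pi k+x)] \tag{12}
$$

This is nonnegative because $F'''\le0$. Since $B_F(2\pi)=B_F'(2\pi)=0$, it follows that $B_F\ge0$ on $[b,2\pi)$. ∎

### C. Power-Law Responses

For odd $q\ge1$, write $B_q$ and $W_q$ for the functions belonging to $F=\omega^{-q-1}$. Eqn. (13) below is the classical energy formula of the one-dimensional Coulomb gas in a uniform background (see Kunz, 1974).

**Lemma 2** *One has*

$$
J[\omega^{-2}]=\tfrac12\mathrm{Var} \tag{13}
$$

*Moreover, for $0<\omega<2\pi$ and all $t$, with $K_q$ depending only on $q$,*

$$
0<(2\pi)^{1-q}B_1\le B_q\le K_q\,\omega^{-q-1},\qquad
0\le(2\pi)^{1-q}W_1\le W_q\le K_qW_1 \tag{14}
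$$

*Proof.* On $(t_n,t_{n+1})$, let $e(t)$ fall with slope $-1$ from $\frac12-z_n$ to $-\frac12-z_{n+1}$. Then $e'=\sum_n\delta(t-t_n)-1$. Direct integration shows that $e$ has mean zero and mean square $\frac1{12}+\mathrm{Var}$. By Parseval's identity, this mean square is $2\sum_{\omega>0}|\mu|^2/\omega^2$. Since $\sum_{k\ge1}(2\pi k)^{-2}=\frac1{24}$, Eqn. (13) follows.

Next, use

$$
\omega^{-q-1}=\int_0^\infty e^{-\omega\tau}\frac{\tau^q}{q!}\,d\tau,\qquad
\sum_{k\ge1}ke^{-2\pi k\tau}=\frac1{4\sinh^2\pi\tau}
$$

and put $d\nu_q=\tau^q\,d\tau/(4\,q!\sinh^2\pi\tau)$. The definition of $W_q$ and Eqn. (12) give

$$
W_q(t)=\frac{4\sin^2\pi t}{\pi t^2}\int_0^\infty\frac{\tau^3}{\tau^2+t^2}\,d\nu_q,\qquad
B_q(2\pi-x)=2\int_0^\infty(\sinh x\tau-x\tau)\,d\nu_q
$$

Both integrals have the form $\int\tau\Psi\,d\nu_q$, with $\Psi$ positive and nondecreasing in $\tau$. The density $d\nu_q/d\nu_1$ is also nondecreasing. Chebyshev's integral inequality for the finite measure $\tau\,d\nu_1$ gives

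$$
\frac{\int\tau\Psi\,d\nu_q}{\int\tau\Psi\,d\nu_1}\ge\frac{\int\tau\,d\nu_q}{\int\tau\,d\nu_1}
=\frac{(q+1)\zeta(q+1)}{2\zeta(2)}(2\pi)^{1-q}\ge(2\pi)^{1-q}
$$

This proves the lower bounds. The upper bound on $B_q$ holds because $\tilde F$ is bounded. Finally, $\tau^3(1+t^2)/(\tau^2+t^2)$ lies between $\tau$ and $\tau^3$. Hence the integral in $W_q$ lies between two positive multiples of $1/(1+t^2)$, which gives $W_q\le K_qW_1$. ∎

### D. Low Harmonics in the Closed Loop

Lemma 1 gives no information on frequencies below $b$. These are controlled by the feedback.

**Lemma 3** *Under (A1) and (A2), for $T\le1$,*

$$
\sum_{0<\omega<2\pi}\frac{|\mu(\omega)|^2}{\omega^2(T+\omega)^{2\rho}}\le KZ,\qquad Z=\mathrm{Var}+T^{-2\rho}\langle\sigma_n^2\rangle \tag{15}
$$

*Proof.* The function $s^\rho G(s)$ is proper and stable. Hence the distributional derivative $g^{(\rho)}$ is a measure of total variation at most $KT^\rho$.

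Let $\bar u$ be the period-one pulse train that switches at $\bar d$, and let $\bar y=g\star\bar u$. Then $|\bar y^{(\rho)}|\le KT^\rho$. Each derivative of $\bar y$ has zero mean over a cycle, so also $|\bar y'|\le KT^\rho$.

Put $\xi=g\star(u-\bar u)-\varphi(\bar d)+r+\bar y(\bar d)$. By Eqn. (2) and (A2),

$$
|\xi(t_n)|\le KT^\rho|z_n|+|\sigma_n|
$$

The $\rho$ instants $t_n,t_{n+2},\dots,t_{n+2\rho-2}$ lie in $[n,n+2\rho]$ and are at least one unit apart. Subtract from $\xi$ its Taylor polynomial of degree $\rho-1$ at $n$, and bound that polynomial by Lagrange interpolation at these instants. This gives

$$
\max_{[n,n+2\rho]}|\xi|\le K\sum_{i=0}^{\rho-1}|\xi(t_{n+2i})|+K\int_n^{n+2\rho}|\xi^{(\rho)}|
$$

The integral of $|u-\bar u|$ over cycle $i$ is $|z_i|$, and $\xi^{(\rho)}=g^{(\rho)}\star(u-\bar u)$. By Minkowski's inequality, the root mean square over $n$ of the last term is at most $KT^\rho\sqrt{\mathrm{Var}}$. Thus the mean square of $\xi$ is at most $KT^{2\rho}Z$.

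For $0<\omega<2\pi$, the Fourier coefficient of $\xi$ is $G_T(j\omega)\mu(\omega)/(j\omega)$. By (A1), $|G_T(j\omega)|\ge K^{-1}T^\rho(T+\omega)^{-\rho}$. Parseval's identity now gives (15). ∎

## IV. DETERMINATION OF THE OUTPUT SHIFT

### A. Loops of Any Order

The estimates of Section III are now combined.

**Theorem 1** *Assume (A1) and (A2). There are $T_0,K_1,K_2>0$, depending only on $G$ and $M$, such that the following holds for $T<T_0$ and every regular periodic trajectory.*

*(a) Let the ramp be compensated with $\alpha\ne0$, or a sawtooth with $\rho$ odd. If no pulse is skipped, then*

$$
K_1T^p\,\mathrm{Var}\ \le\ \mathrm{sgn}(\alpha)\,\Delta\ \le\ K_2T^p\,\mathrm{Var} \tag{16}
$$

*If $\alpha>0$, the left inequality also holds when pulses are skipped.*

*(b) Let $\rho=1$, with no pulse skipped. For the compensated ramp,*

$$
\Delta=\frac{a_1T}{G(0)}\,\mathrm{Var}\,(1+O(T)) \tag{17}
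$$

*For the sawtooth, the right side is halved.*

*(c) Let the ramp be a sawtooth and $\rho$ even, with no pulse skipped. Then*

$$
\Delta=\frac{a_\rho T^\rho}{G(0)}\big[\langle\beta_{\rho+1}(D_n)\rangle-\beta_{\rho+1}(\bar D)\big]+O(T^{\rho+1}\mathrm{Var}) \tag{18}
$$

*For a nonperiodic regular trajectory, these statements hold for averages over the first $N$ cycles, up to an error $O(1/N)$. The constant in this error may depend on $T$ and on the initial state.*

*Proof.* Put $\eta=\frac12$ if $p=1$, and $\eta=\sum_{k\ge1}(-1)^{k-1}k^{1-p}$ otherwise. Then $\eta<1$. Let $\epsilon=(1-\eta)/2$.

One has $A(\omega)=T^{-1}A^0(\omega/T)$, where $A^0(x)=-2\,\mathrm{Im}\,G(jx)/x$. This is an even rational function without real poles, and $A^0(x)=2\alpha x^{-p-1}+O(x^{-p-3})$ at infinity. Hence there is $\Omega\ge1$, depending only on $G$, such that with $b=\Omega T$,

$$
\mathrm{sgn}(\alpha)A^{(4)}\ge2|\alpha|(1-\epsilon)T^p(\omega^{-p-1})^{(4)},\qquad
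|A^{(4)}|\le KT^p(\omega^{-p-1})^{(4)} \tag{19}
$$

on $[b,\infty)$. Take $T<1$ so small that $b<2\pi$. On $(0,b)$ one has $|A|\le K/T\le KT/\omega^2$. By Lemma 3,

$$
\Lambda:=\sum_{0<\omega<b}|\mu|^2/\omega^2\le KT^{2\rho}Z
$$

*Upper bound on $J$.* Let $q\le2\rho+1$ be odd. Let $F$ be as in Section III.B, with $|F^{(4)}|\le KT^q(\omega^{-q-1})^{(4)}$ on $[b,\infty)$ and $|F|\le KT/\omega^2$ on $(0,b)$.

Lemma 1, applied to $KT^q\omega^{-q-1}\pm F$, gives $|W_F|\le KT^qW_q$ everywhere and $|B_F|\le KT^qB_q$ on $[b,2\pi)$. Also $|\tilde F|\le\int|W_F|\le KT^q$. Therefore

$$
|B_F|\le KT/\omega^2\quad\text{on }(0,b) \tag{20}
$$

By (11), (13) and (14), $\sum_m\langle W_q(t_n-t_{n-m})\rangle\le K\,\mathrm{Var}$. On $[b,2\pi)$ one has $B_q\le K\omega^{-2}(T+\omega)^{-2\rho}$, because $q-1\le2\rho$. Eqn. (11) and Lemma 3 now give

$$
|J[F]|\le KT^qZ+KT\Lambda\le KT^qZ
$$

Apply this with $F=A$ and $q=p$. When $\rho=1$, apply it also with $F=A-2a_1T/\omega^2$ and $q=3$. The results are

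$$
|J[A]|\le KT^pZ,\qquad\text{and}\qquad J[A]=a_1T\,\mathrm{Var}+O(T^3Z)\ \text{ if }\rho=1 \tag{21}
$$

*Lower bound on $J$.* Let $\alpha\ne0$. By (19), Lemma 1 applies to $\mathrm{sgn}(\alpha)A-2|\alpha|(1-\epsilon)T^p\omega^{-p-1}$. Using (20) below $b$,

$$
\mathrm{sgn}(\alpha)J[A]\ge2|\alpha|(1-\epsilon)T^p\Big[\sum_{b\le\omega<2\pi}B_p|\mu|^2+\sum_{m\ge1}\langle W_p(t_n-t_{n-m})\rangle\Big]-KT\Lambda
$$

By (11), (13) and (14), the bracket is at least $(2\pi)^{1-p}(\frac12\mathrm{Var}-K\Lambda)$. Since $2\rho+1\ge p+2$,

$$
\mathrm{sgn}(\alpha)J[A]\ge\big[|\alpha|(1-\epsilon)(2\pi)^{1-p}-KT^2\big]T^p\,\mathrm{Var}-KT\langle\sigma_n^2\rangle \tag{22}
$$

*The term $I$.* For a sawtooth, Eqn. (7) gives $\Phi''=-a_\rho T^\rho\beta_{\rho-1}+O(T^{\rho+1})$. By Taylor's theorem,

$$
I=-a_\rho T^\rho\big[\langle\beta_{\rho+1}(d_n)\rangle-\beta_{\rho+1}(\bar d)\big]+O(T^{\rho+1}\mathrm{Var}) \tag{23}
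$$

In particular, $|I|\le KT^\rho\mathrm{Var}$.

Suppose that $\rho=p$ is odd. For $p=1$, one has $-a_p\beta_{p-1}=-\alpha$. For $p\ge3$,

$$
-a_p\beta_{p-1}(d)=2\alpha\sum_{k\ge1}\frac{\cos2\pi kd}{(2\pi k)^{p-1}}
$$

Even Bernoulli polynomials are symmetric about $\frac12$ and monotone on $[0,\frac12]$, so this sum is least at $d=\frac12$. In both cases it follows that

$$
\mathrm{sgn}(\alpha)\,I\ge-\big[|\alpha|\eta(2\pi)^{1-p}+KT\big]T^p\,\mathrm{Var} \tag{24}
$$

For a compensated ramp, (24) is trivial.

*Periodic trajectories.* Since $1-\epsilon-\eta=\epsilon$, adding (22) and (24) gives, for small $T$,

$$
\mathrm{sgn}(\alpha)(J[A]+I)\ge\tfrac12\epsilon|\alpha|(2\pi)^{1-p}T^p\,\mathrm{Var}-KT\langle\sigma_n^2\rangle \tag{25}
$$

If no pulse is skipped, then $\sigma_n=0$ and $Z=\mathrm{Var}$. Eqn. (16) then follows from (8), (10), (21), (23) and (25).

In general, $r=\varphi(d_*)-Y(d_*)$ and Eqn. (2) give $|\sigma_n|\le M+2\|g\|_1$. Hence $\langle\sigma_n^2\rangle\le K\langle|\sigma_n|\rangle$. If $\alpha>0$ and $\sigma_n\ge0$, the term $\langle\sigma_n\rangle$ in (10) absorbs the last term of (25) for small $T$. This completes (a).

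Part (b) follows from (8), (10), (21) and (23), because $\langle\beta_2(d_n)\rangle-\beta_2(\bar d)=\frac12\mathrm{Var}$. Part (c) follows from the same equations, because $p=\rho+1$ and $\beta_{\rho+1}(1-x)=-\beta_{\rho+1}(x)$.

*Nonperiodic trajectories.* Extend $d_0,\dots,d_{N-1}$ periodically, and define $\tilde\sigma_n$ for the extended sequence by (3). On $[0,N]$ the true and the periodic signals $y$ differ by a free response of $G_T$, whose initial state is bounded uniformly in $N$. Thus $\sum_{0\le n<N}|\tilde\sigma_n-\sigma_n|$ is bounded in $N$.

Consequently $\langle|\tilde\sigma_n|\rangle=\langle\tilde\sigma_n\rangle+O(1/N)$. If no pulse is skipped, both $\langle|\tilde\sigma_n|\rangle$ and $\langle\tilde\sigma_n^2\rangle$ are $O(1/N)$. Eqns. (10) and (21)–(25) were proved for arbitrary periodic sequences, so the preceding argument applies with an error $O(1/N)$. ∎

Since $\langle(D_n-D_*)^2\rangle=\mathrm{Var}+\Delta^2$, part (a) has the following consequence. Under its hypotheses, the long-run average output equals $V_sD_*$ if and only if the mean square deviation of $D_n$ from $D_*$ tends to zero.

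Two special cases follow, both without capacitor series resistance.

**Example 1** Consider peak *current* mode control with open voltage loop, sensing resistance $R_s$ and a sawtooth ramp satisfying (A2). After the trailing-edge reduction of Section II.A,

$$
G(s)=\frac{R_s(RCs+1)}{RLCs^2+Ls+R}
$$

Thus $\rho=1$ and $a_1/G(0)=R/L$. The reduction reverses the sign of $\Delta$. For small $T$, every regular trajectory therefore has a long-run average output at most the period-one value. This includes chaotic trajectories in which the switch stays on through some cycles. If every cycle has a crossing, the average inductor current falls by $(V_sT/2L)\,\mathrm{Var}\,(1+O(T))$.

**Example 2** Consider proportional *voltage* mode control, with

$$
G(s)=\frac{g_1}{LCs^2+(L/R)s+1},\qquad g_1>0 \tag{26}
$$

Here $\rho=2$, $p=3$ and $\alpha=g_1/(RLC^2)>0$. Assume (A2), small $T$ and no skipped pulses. With the compensated ramp, the average output rises by an amount of order $T^3\mathrm{Var}$. With the sawtooth, Eqn. (18) becomes

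$$
\Delta=\frac{T^2}{LC}\Big[\tfrac12(\bar D-\tfrac12)\mathrm{Var}+\tfrac16\langle(D_n-\bar D)^3\rangle\Big]+O(T^3\mathrm{Var}) \tag{27}
$$

In a period-two mode the third moment vanishes. For fixed $\bar D\ne\frac12$ and small $T$, the shift then has the sign of $\bar D-\frac12$.

Such modes exist for each $\bar D\in(0,1)$ other than $\frac12$. Take $d_n=\bar d+(-1)^n\delta$. The two equations (3) with $\sigma_n=0$ determine the slope and the offset of the sawtooth. Subtracting them shows that, as $\delta\to0$, the slope tends to

$$
H(\bar d)=\tfrac14a_2T^2(1-2\bar D+2\bar D^2)+O(T^3)
$$

This expansion follows from (4) and (7), and agrees with Fang (2012). Meanwhile $\max|y'|/V_s$ tends to the period-one ripple slope, which is $\frac12a_2T^2\bar D(1-\bar D)+O(T^3)$. The ramp slope exceeds the ripple slope by $\frac14a_2T^2(1-2\bar D)^2+O(T^3)$. For small $T$, and then small $\delta$, the signal $y-h$ is therefore strictly decreasing in each cycle, and the waveform is a true orbit. Thus both signs occur, and the restriction to odd $\rho$ for the sawtooth in Theorem 1(a) cannot be dropped.

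### B. An Explicit Frequency Bound

For the loop of Example 2 with the compensated ramp, the sign can be determined without (A2) and without a limit in $T$. Let $\omega_s=2\pi/T$.

**Theorem 2** *Let $G$ be given by (26), with both poles of modulus at most $\omega_s/8$. Let the ramp be compensated, with $\kappa>0$. Then every regular periodic trajectory with nonconstant duty cycle has $\Delta>0$. Every regular trajectory has $\liminf_{N\to\infty}\Delta\ge0$.*

*Proof.* The poles $\lambda_1,\lambda_2$ of $G_T$ have modulus at most $\pi/4$. The function $A$ is a positive multiple of

$$
F(\omega)=\frac1{(\omega^2+\lambda_1^2)(\omega^2+\lambda_2^2)}
$$

For $\omega\ge\pi$, one has $F=\sum_{i\ge0}f_i\,\omega^{-4-2i}$, with $f_0=1$ and $|f_i|\le(i+1)(\pi/4)^{2i}$. Hence

$$
\left|\frac{F^{(4)}}{(\omega^{-4})^{(4)}}-1\right|\le\sum_{i\ge1}\frac{i+1}{35\cdot16^i}\binom{2i+7}{4}<0.6
$$

Lemma 1 with $b=\pi$ gives $0\le W_F\le1.6\,W_3$, and $B_F\ge0.4\,B_3>0$ on $[\pi,2\pi)$.

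The definition of the transform $\tilde F$, applied to $\omega^{-4}$ at zero, gives $\int W_3=6\sum_{k\ge1}(2\pi k)^{-4}=1/240$. Thus $|\tilde F|\le\int W_F\le1/150$. On $(0,\pi)$ one has $F\ge(17\pi^2/16)^{-2}>1/110$. So $B_F>0$ on all of $(0,2\pi)$.

By (11), $J[A]\ge0$ for every periodic sequence. Equality forces $\mu(2\pi i/N)=0$ for $0<i<N$. By Newton's identities, the points $e^{-j2\pi t_n/N}$ then form a regular $N$-gon, so $d_n$ is constant. The first claim follows from $\kappa\Delta=J[A]+\langle\sigma_n\rangle$. The second follows by periodic extension, as in the proof of Theorem 1. ∎

## V. ILLUSTRATIVE EXAMPLE

The circuit of Hamill *et al.* (1992), also used by Fang and Abed (2012), has $T=400\ \mu$s, $L=20$ mH, $C=47\ \mu$F, $R=22\ \Omega$, $V_r=11.3$ V and $g_1=-g_r=8.4$. Its poles have modulus $\omega_s/15.2$, so Theorem 2 applies. With the ramp (5), the target $V_o$ is a lower bound for the long-run average output of every regular trajectory, at every source voltage $V_s>V_o$.

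By (4), period doubling occurs when $\Phi'=2\sum_{m\ \mathrm{odd}}g(m)\approx8.639$. For a period-two mode $d_n=\bar d\pm\delta$, one has $\mathrm{Var}=\delta^2$. Eqns. (9) and (10) give

$$
\lim_{\delta\to0}\frac{\Delta}{\mathrm{Var}}=\frac{-2\sum_{m\ \mathrm{odd}}g'(m)+\frac12\Phi''(\bar d)}{2\sum_{m\ \mathrm{odd}}g(m)}\approx\frac{0.094+\frac12\Phi''(\bar d)}{8.639} \tag{28}
$$

This formula is evaluated in Table 1, with the ramp slope set to its critical value in each case. The sawtooth entry at $\bar D=0.49$ corresponds to the known bifurcation at $V_s=24.5$ V.

Table 1: $\Delta/\mathrm{Var}$ at the onset of period doubling

| Average duty cycle $\bar D$ | 0.30 | 0.49 | 0.70 |
|---|---|---|---|
| Sawtooth ramp | −0.006 | 0.009 | 0.027 |
| Compensated ramp | 0.011 | 0.011 | 0.011 |

The sawtooth produces shifts of both signs, while the compensated ramp produces one positive value. In this circuit the shifts are small, a few millivolts for $\delta=0.1$ and $V_s$ near 25 V.

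## VI. CONCLUSIONS

An exact balance equation is derived for the average output of a buck converter in a mode of any period. Under (A1) and (A2), at high switching frequency and with one ramp crossing per cycle, the output shift has a fixed sign and is comparable to $T^p$ times the variance of the duty cycle. This holds for the sawtooth ramp when the relative degree is odd, and for the compensated ramp whenever $\alpha\ne0$. It extends to time averages of chaotic trajectories. For $\alpha>0$, the lower bound also allows skipped pulses. Loops with an integrator, multiple pulsing, and saturation at the start of the ramp are not covered.
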